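# Jitter Margins of Memoryless Symbolic Controllers for Unstable Scalar Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic controllers for Networked Control Systems (NCS) can be stored compactly as lookup tables indexed by the last sample. We determine what this choice costs in robustness to delay variation, for a scalar linear plant with pole $a>0$ and one packet in flight. Round-trip times vary arbitrarily in a real interval $[T,T+J]$ with $aT\ge 10$, and the goal is practical stabilization that survives some positive level of disturbance. Up to absolute constants, the largest tolerable value of $aJ$ is $e^{-2aT}$ for a fixed table, $e^{-5aT/3}$ for tables that may change with the iteration count, and $e^{-aT}$ for arbitrary causal controllers. The last order is attained with three internal states. The impossibility results assume no regularity of the controller, and the matching controllers are explicit and admit finite implementations.

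## 1. Introduction

In a Networked Control System (NCS), a command reaches the actuator some time after the measurement on which it is based. Meanwhile the plant is driven by the previous command, for a duration that the controller does not know in advance. Borri, Pola and Di Benedetto [1] developed a symbolic design method for such loops which allows unstable plants. Their integrated algorithm returns a map from quantized samples to quantized inputs, and its linear space complexity rests on this memoryless form. Later frameworks [2, 3] admit controllers with memory.

A table indexed by the last sample lacks two pieces of information:

- (i) the number of the current iteration;
- (ii) the command that the actuator is currently holding.

We ask how much tolerance to delay variation, or *jitter*, is lost through each omission. We consider a scalar linear plant with pole $a>0$, round-trip times anywhere in $[T,T+J]$ with $aT\ge10$, and arbitrarily small disturbances. No bound is placed on the number of quantization levels. Up to absolute constants, we prove the following.

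- (i′) The best fixed table tolerates $aJ=e^{-2aT}$. An iteration counter raises this to $e^{-5aT/3}$, and no further.
- (ii′) A start flag and one bit about the last command raise it to $e^{-aT}$, which no causal controller improves.

The closest quantitative results known to us concern linear controllers. Middleton and Miller [4] bound the delay margin of linear time-invariant control. Wakaiki, Okano and Hespanha [5] compare static and dynamic linear controllers for a first-order plant with a constant clock offset. Jungers, D'Innocenzo and Di Benedetto [6] give a scalar example with switched delays in which memory helps a linear controller.

For nonlinear controllers, Karafyllis and Krstic [7] study the robustness of predictors, which store past inputs. Shakouri, Heidema and van Waarde [8] exhibit families of delay-free plants that no static feedback stabilizes. In the opposite direction, Alves Lima, Della Rossa and Girard [9] show that memory is unnecessary for stabilizing switched linear systems by state feedback. That result does not apply here, because the held command is an unmeasured part of the state. We know of no earlier sharp jitter bounds over all memoryless controllers.

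Our constructions borrow three ideas. The fixed table is a state-triggered version of act-and-wait control [10]. The other two controllers read discrete information from the position of the state relative to a grid, as in Witsenhausen [11] and Sahai and Mitter [12]. That quantization can help delayed feedback was observed in [13].

## 2. Notation

The symbols $\mathbb N$, $\mathbb Z$ and $\mathbb R$ denote the positive integers, the integers and the reals. We write $\lfloor x\rfloor$ for the floor of $x$ and $|I|$ for the length of an interval $I$. For $\mu>0$, $[x]_\mu$ is a point of $\mu\mathbb Z$ nearest to $x$. Ties are always broken by a fixed rule.

## 3. Networked Control Systems

The plant is $\dot x=a(x-u)$ with $a>0$. Every controllable scalar linear plant with a positive pole has this form after rescaling the input.

We use the loop of [1] with no waiting time at the sensor, which is the timing adopted in [2]. Iteration $k$ begins when the zero-order hold is set to $u_k$. At that instant the state $x_k$ is sampled and sent to the controller. The reply $u_{k+1}$ reaches the hold after a round-trip time $\Delta_k$. Thus

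$$x_{k+1}=u_k+e^{a\Delta_k}(x_k-u_k)+d_k,\qquad \Delta_k\in[T,T+J],\quad |d_k|\le\eta, \tag{1}$$

where $d_k$ is a disturbance. Quantizers, and round-trip times restricted to multiples of a sampling period, are treated in Section 7.

Set

$$\Lambda=\frac{e^{a(T+J)}+e^{aT}}2,\qquad \delta=\frac{e^{a(T+J)}-e^{aT}}2,\qquad \ell=\Lambda-1 .$$

We call $\xi_k=x_k-u_k$ the *offset*, and $\hat x_{k+1}=\Lambda x_k-\ell u_k=x_k+\ell\xi_k$ the *nominal successor* of $(x_k,u_k)$. System (1) has exactly the same trajectories as

$$x_{k+1}=\hat x_{k+1}+\nu_k,\qquad |\nu_k|\le\delta|\xi_k|+\eta. \tag{2}$$

**Throughout the paper we assume $\Lambda\ge10^4$**, which holds if $aT\ge10$. For fixed $\Lambda$, decreasing $\delta$ only removes trajectories of (2). It therefore suffices to prove each result of Sections 4–6 at the boundary value of $\delta$.

## 4. Controllers and Jitter Margins

**Definition 4.1.** A controller is said to be:

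- *causal*, if $u_{k+1}$ is a function of $k,u_0,x_0,\dots,x_k$;
- *three-state*, if $(u_{k+1},q_{k+1})$ is a fixed function of $(x_k,q_k)$, where $q_k$ ranges over three values and $q_0$ is fixed;
- *clocked*, if $u_{k+1}=C_k(x_k)$ for some maps $C_k:\mathbb R\to\mathbb R$;
- *static*, if $u_{k+1}=C(x_k)$ for one map $C:\mathbb R\to\mathbb R$.

No continuity or measurability is required.

**Problem 4.2.** Given $R\ge\varepsilon>0$, find a controller and numbers $\eta,M>0$ such that every trajectory of (1) with $|x_0|\le R$ and $u_0=0$ satisfies $\sup_k|x_k|\le M$ and $\limsup_k|x_k|\le\varepsilon$.

The *jitter margin* of a class of controllers is the supremum of those $J$ for which Problem 4.2 is solvable in that class for all $R\ge\varepsilon>0$. We denote the four margins by $J_{\rm causal}$, $J_3$, $J_{\rm clocked}$ and $J_{\rm static}$.

Our impossibility results concern a much weaker requirement.

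**Definition 4.3.** A controller *confines* the NCS if there are one initial pair $(x_0,u_0)$ and numbers $\eta,M>0$ such that all trajectories from that pair satisfy $\sup_k|x_k|\le M$.

If $\delta\le1$, confinement also bounds the offsets, since (2) gives

$$(\ell-1)|\xi_k|\le 2M+\eta. \tag{3}$$

The next fact is an elementary worst-case analogue of the uncertainty threshold principle [14].

**Proposition 4.4.** *If $\delta\ge1$, no causal controller confines the NCS.*

*Proof.* Let $\delta=1$. The command $u_{k+1}$ does not depend on $\nu_k$. Choose $\nu_k$ of maximal modulus and with the sign of $\hat x_{k+1}-u_{k+1}$. Then $|\xi_{k+1}|\ge|\xi_k|+\eta$ for all $k$, contradicting (3). ∎

## 5. Limits of Memoryless Control

In this section we derive constraints on the reachable sets of a memoryless controller. If one state can be reached with two different held commands, the controller must give the same reply in both cases. The difference between the commands is then amplified by $\ell$.

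Let $\delta\le1$ and suppose that a clocked controller confines the NCS. For $k\ge1$, let $S_k$ be the set of pairs $(x_k,u_k)$ reached from the given initial pair with strict inequality in (2) at every step. By (3), the supremum of $|x-u|$ over all the sets $S_k$ is finite. It is positive because $\eta>0$. After rescaling states, commands and $\eta$, we assume that **this supremum equals 1**.

The sets $S_k$ have two properties.

- (P1) If $(x,u)\in S_k$, then $(x',u)\in S_k$ for all $x'$ near $x$.
- (P2) If $(x,u)\in S_k$ has nominal successor $y$, then $(y',C_k(x))\in S_{k+1}$ whenever $|y'-y|<\delta|x-u|+\eta$.

For $h\ge0$ define

$$D_k^h=\{x:\ [x-h,x+h]\times\{u\}\subseteq S_k\text{ for some }u\},\qquad \phi_k(x)=\frac{C_k(x)-x}{\ell}.$$

The sets $D^h_k$ decrease as $h$ grows. If $(x,u)\in S_k$ has nominal successor $y$, then

$$y\in D_{k+1}^{\delta|x-u|},\qquad y-C_k(x)=\ell\,\bigl(x-u-\phi_k(x)\bigr). \tag{4}$$

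Since $(y,C_k(x))\in S_{k+1}$, we have $|y-C_k(x)|\le1$. Hence

$$|x-u-\phi_k(x)|\le1/\ell\qquad\text{for all }(x,u)\in S_k. \tag{5}$$

In particular $|\phi_k|\le2$ on $D_k^0$, and

$$(x,u),(x,u')\in S_k\ \Longrightarrow\ |u-u'|\le2/\ell. \tag{6}$$

We need three technical lemmas.

**Lemma 5.1.** *For some $k$, the set $D_k^{\delta^2/4}$ contains a closed interval of length $\ell\delta/4$.*

*Proof.* Some $S_j$ contains a pair with $|x-u|\ge1/2$. By (4), $S_{j+1}$ contains a set $I\times\{u'\}$, where $I$ is a closed interval of length $\delta$. All points of one of the two end quarters of $I$ are at distance at least $\delta/4$ from $u'$. Their nominal successors fill an interval of length $\Lambda\delta/4$, which lies in $D_{j+2}^{\delta^2/4}$ by (4). ∎

**Lemma 5.2.** *Let $[p,q]\subseteq D_k^h$ with $q-p\ge h>0$ and $\phi_k(q)-\phi_k(p)\le(q-p)/2$. Then there is a set $[p',q']\times\{u\}\subseteq S_k$, with $[p',q']\subseteq[p,q]$, whose nominal successors fill an interval $[p'',q'']\subseteq D^0_{k+1}$ satisfying*

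$$\phi_{k+1}(q'')-\phi_{k+1}(p'')\ge \ell h/2-2/\ell .$$

*Proof.* Divide $[p,q]$ into equal pieces of length between $h$ and $2h$. At least one piece $[p',q']$ satisfies $\phi_k(q')-\phi_k(p')\le(q'-p')/2$. Its midpoint is in $D_k^h$, so $[p',q']\times\{u\}\subseteq S_k$ for some $u$. By (4),

$$\bigl(q''-C_k(q')\bigr)-\bigl(p''-C_k(p')\bigr)\ge\ell(q'-p')/2\ge\ell h/2 .$$

Now apply (5) to the pairs $(q'',C_k(q'))$ and $(p'',C_k(p'))$ of $S_{k+1}$. ∎

**Lemma 5.3.** *Let $[p,q]\subseteq D_k^0$ with $\phi_k(q)-\phi_k(p)\ge v>0$. Then there is a closed interval $Z$ of length $\ell v/4$ such that every closed subinterval of $Z$ of length $2/\ell$ contains a value $C_k(x)$ with $x\in[p,q]$ and $|\phi_k(x)|\ge v/4$.*

*Proof.* Let $(x,u)\in S_k$ have nominal successor $y$. For $x'$ near $x$, (P1) and (P2) put both $(y,C_k(x))$ and $(y,C_k(x'))$ in $S_{k+1}$. Thus $|C_k(x')-C_k(x)|\le2/\ell$ by (6).

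It follows that $C_k([p,q])$ meets every closed interval of length $2/\ell$ contained in $[C_k(p),C_k(q)]$. Otherwise the points mapped below that interval and those mapped above it would partition $[p,q]$ into two nonempty relatively open sets.

Note that $C_k(q)-C_k(p)\ge\ell v$. If $\phi_k(q)\ge v/2$, take $Z=[C_k(q)-\ell v/4,\,C_k(q)]$. For $x\le q$ with $C_k(x)\in Z$ we then have

$$\ell\phi_k(x)\ge C_k(q)-\ell v/4-q\ge\ell v/4 .$$

Otherwise $\phi_k(p)\le-v/2$, and the symmetric argument applies to $Z=[C_k(p),\,C_k(p)+\ell v/4]$. ∎

We can now prove the two impossibility theorems.

**Theorem 5.4.** *If $\delta\ge7\ell^{-2/3}$, no clocked controller confines the NCS.*

*Proof.* Let $\delta=7\ell^{-2/3}$, so that $\delta\le1$ and $\ell\delta\ge150$, and suppose that a clocked controller confines the NCS. Since $|\phi_k|\le2$, Lemma 5.2 applies to the interval of Lemma 5.1 with $h=\delta^2/4$. It gives an interval in $D^0_{k+1}$ across which $\phi_{k+1}$ increases by at least

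$$\ell\delta^2/8-2/\ell\ \ge\ v:=\ell\delta^2/10 .$$

Let $Z$ be given by Lemma 5.3. Since $\ell v\ge2250$, we have $|Z|\ge4$.

The interval $Z$ contains at least $\ell|Z|/6$ closed intervals of length $2/\ell$ at mutual distance at least $3/\ell$. In each, pick a value $C_{k+1}(x)$ as in Lemma 5.3. By (5), any pair $(x,u)\in S_{k+1}$ at such a point has $|x-u|\ge v/4-1/\ell\ge v/5$. By (P2), $S_{k+2}$ therefore contains a set $I_x\times\{C_{k+1}(x)\}$ with $|I_x|=2\delta v/5$.

The intervals $I_x$ are pairwise disjoint by (6). All their points lie within distance 1 of $Z$, because offsets are at most 1. Hence

$$\frac{\ell|Z|}{6}\cdot\frac{2\delta v}{5}\le|Z|+2\le\frac32|Z|,$$

that is, $\ell\delta v\le22.5$. But $\ell\delta v=\ell^2\delta^3/10=34.3$, a contradiction. ∎

A static controller faces a further obstruction. A long interval of states with small offsets is mapped mostly into itself, where the same table is used again.

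**Theorem 5.5.** *If $\delta\ge400/\ell$, no static controller confines the NCS.*

*Proof.* Let $\delta=400/\ell$ and suppose that $C$ confines the NCS. Replace every $S_k$ by $S=\bigcup_kS_k$. This preserves (P1), (P2) and the normalization, so (4)–(6) and the three lemmas hold with the index $k$ dropped.

Call $[p,q]$ a *ramp of size $v$* if $[p,q]\subseteq D^{20v/\ell}$ and $\phi(q)-\phi(p)\ge v$. There are no ramps of size greater than 4. Let $v$ be the least number in $\{\delta,2\delta,4\delta,\dots\}$ for which there is no ramp of size $2v$, and put $h=40v/\ell=\delta v/10$. Then $1/\ell\le v/400$ and

$$\phi(q)-\phi(p)<2v\qquad\text{whenever }[p,q]\subseteq D^h. \tag{7}$$

*Step 1. Every closed interval of length $4v$ in $D^h$ contains a point $x$ that satisfies $|\phi(x)|\le v$ and is at distance less than $\ell v/10$ from a point outside $D^h$.*

By (7), Lemma 5.2 applies to the interval. Across the resulting $[p'',q'']$, the function $\phi$ increases by at least $20v-2/\ell\ge2v$. By (7) again, some $y\in[p'',q'']$ lies outside $D^h$. Write $y=x+\ell(x-u)$, with $x$ in the given interval and $(x,u)\in S$. By (4) we have $\delta|x-u|<h$, that is, $|x-u|<v/10$. Thus $|y-x|<\ell v/10$, and $|\phi(x)|\le v$ by (5).

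*Step 2. The set $D^h$ contains no closed interval of length $\ell v/4$.*

Otherwise apply Step 1 to the central subinterval of length $4v$. Its distance from the endpoints is $\ell v/8-2v\ge\ell v/10$, a contradiction.

*Step 3. The set $D^h$ contains a closed interval of length $\ell v/4$.*

If $v=\delta$, then $h=\delta^2/10$ and Lemma 5.1 gives the claim. If $v>\delta$, then by minimality there is a ramp of size $v$. Let $Z$ be the interval that Lemma 5.3 associates with it. We show that $Z\subseteq D^h$.

Take $x$ in the ramp with $|\phi(x)|\ge v/4$. Choose $u$ with $[x-20v/\ell,\,x+20v/\ell]\times\{u\}\subseteq S$. By (5), all offsets on this set have modulus at least

$$v/4-1/\ell-20v/\ell\ge v/10 .$$

Let $y$ be the nominal successor of $(x,u)$. Then (4) gives $[y-20v,\,y+20v]\subseteq D^h$.

By Step 1, each of $[y-4v,y]$ and $[y,y+4v]$ contains a point where $|\phi|\le v$. Applying (7) on both sides of $y$ gives $|\phi(y)|\le3v$. Since $(y,C(x))\in S$, inequality (5) gives $|y-C(x)|\le4v$. Consequently $[C(x)-v,\,C(x)+v]\subseteq D^h$.

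By Lemma 5.3, every point of $Z$ is within $2/\ell\le v$ of such a value $C(x)$. Hence $Z\subseteq D^h$, which proves Step 3 and contradicts Step 2. ∎

## 6. Robust Control Design

We now construct controllers that match the three impossibility results up to constants. In the static construction, the logarithm of $|x|$ tells the controller whether to act or to wait.

**Theorem 6.1.** *If $\delta\le1/(120\Lambda)$, Problem 4.2 is solved by a static controller.*

*Proof.* Let $\delta=1/(120\Lambda)$, $r=\varepsilon/(2\Lambda)$ and $\eta=\delta r/2$. Since $\log_2\Lambda-\log_3\Lambda>1$, there is $\rho\in[2,3]$ with $\log_\rho\Lambda\in\mathbb Z+2/5$. Put $\lambda(x)=\log_\rho(|x|/r)$. For integers $j\ge0$ define bands and targets

$$B_j=\{x\ne0:\ |\lambda(x)-j|\le0.15\},\qquad t_j=r\rho^{\max\{j-1,0\}} .$$

Set $C(x)=(\Lambda^2x-t_j)/\ell$ on $B_j$, and $C(x)=0$ outside the bands.

If $u_k=0$ and $|x_k|\ge r/2$, then $|\nu_k|\le2\delta|x_k|$, and so

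$$|\lambda(x_{k+1})-\lambda(x_k)-\log_\rho\Lambda|\le0.01. \tag{8}$$

Up to and including the first visit to a band, the held command is zero. Suppose that $|x_k|\ge r$ and that no band was visited before time $k$. One of the numbers $\lambda(x_k)+2i/5$, $0\le i\le4$, is within $0.1$ of an integer. By (8), a band is therefore visited by time $k+4$. Thus each trajectory either remains in $(-r,r)$ forever, or reaches a band with zero held command while remaining bounded by $(2\Lambda)^4R$.

Now let $x_k\in B_j$ and $u_k=0$. Then $|x_k|\ge r/2$ and $t_j/2\le|x_k|\le3.6\,t_j$. By (8), the fractional part of $\lambda(x_{k+1})$ lies in $[0.24,0.56]$, so $u_{k+2}=0$. Moreover $\xi_{k+1}=(t_j-\Lambda x_k)/\ell+\nu_k$, which gives $|\xi_{k+1}|\le2|x_k|$. Therefore

$$|x_{k+2}-t_j|=|\Lambda\nu_k+\nu_{k+1}|\le(2\Lambda+3)\,\delta|x_k|\le0.09\,t_j .$$

Since $2^{-0.15}<0.91$ and $2^{0.15}>1.09$, we obtain $x_{k+2}\in B_{\max\{j-1,0\}}$. The trajectory descends one band every two iterations, and then returns to $B_0$ every two iterations. Hence the trajectories are uniformly bounded, and each eventually satisfies $|x_k|\le2\Lambda r=\varepsilon$. ∎

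The clocked construction uses a cycle of five iterations. The controller cannot always tell which command is being held. It arranges for this doubt to reduce to one bit, which later becomes visible in the state.

Let $\delta=\Lambda^{-2/3}/15$, so that $\ell\delta\ge1$ and $\delta\le2\cdot10^{-4}$. For a scale $w>0$ define

$$G=4\delta w,\qquad P=\ell G,\qquad \beta=\frac{\Lambda P}{\lfloor\Lambda/(40\delta)\rfloor},\qquad\gamma=\frac{\Lambda\beta}{\ell},\qquad t=\Lambda\ell\gamma .$$

All five numbers are proportional to $w$, and

$$\Lambda P\in\beta\mathbb Z,\qquad 40\delta P\le\beta\le41\delta P,\qquad G\le\gamma,\qquad 4w\le P,\qquad 40\Lambda P\le t. \tag{9}$$

**Lemma 6.2.** *There are maps $C_0,\dots,C_4$ with the following property. If $\eta\le\delta G/2$, $u_0\in\{0,-t,-2t\}$ and $|\xi_0|\le w$, then every trajectory of (2) with $u_{k+1}=C_k(x_k)$ satisfies*

$$|x_k|\le3t\quad(0\le k\le4),\qquad u_5\in\{0,-t\},\qquad|\xi_5|\le w/2 .$$

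*Proof.* We define each $u_{k+1}$ as a function of $x_k$ alone.

*Iteration 0.* For $j\in\mathbb Z$ let

$$\theta_j=\frac P\Lambda\Bigl(j+4\Bigl\lfloor\frac j{4\ell}\Bigr\rfloor\Bigr).$$

These thresholds satisfy

$$\theta_{j+1}-\theta_j>G/2,\qquad Gj-4G<\theta_j\le Gj,\qquad\Lambda\theta_j-Pj\in4P\mathbb Z. \tag{10}$$

Let $j(x)$ be the index with $\theta_{j(x)}\le x<\theta_{j(x)+1}$, so that $|x-Gj(x)|\le4G$. Since $t>2w$, the sample $x_0$ determines $u_0$ and hence $\hat x_1$. Set

$$u_1=G\,j(\hat x_1).$$

Then $|\nu_0|\le G/2$, $|\xi_1|\le4.5G$ and $|\nu_1|\le5\delta G$.

*Iteration 1.* Let $\psi$ be the continuous function that equals $4Pn$ on each plateau $[4Pn-P,\,4Pn+2P]$, $n\in\mathbb Z$, and is affine between consecutive plateaus. Then $|\psi(x)-x|\le2P$. The function $F(x)=\Lambda x-\ell\psi(x)$ has slopes $\Lambda$ and $\Lambda-4\ell$, so it is $3\ell$-Lipschitz.

From $x_1$ the controller computes $z=\Lambda x_1-Pj(x_1)$. This is its guess for $\hat x_2=\Lambda x_1-Pj(\hat x_1)$. Clearly $\hat x_2-z\in P\mathbb Z$, and we claim that $\psi(z)=\psi(\hat x_2)$.

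Suppose that $j(x_1)\ne j(\hat x_1)$. Since $|\nu_0|\le G/2$, (10) shows that these two indices are $j-1$ and $j$ for some $j$ with $|x_1-\theta_j|\le G/2$. So $z$ and $\hat x_2$ are, in some order, $\Lambda x_1-Pj$ and $\Lambda x_1-Pj+P$. By (10), the first of these numbers is within $\Lambda G/2\le P$ of $4P\mathbb Z$. Both therefore lie on one plateau, which proves the claim.

Put $\sigma=F(z)-[F(z)]_\beta$ and set

$$u_2=\psi(z)+\sigma/\ell .$$

By the claim and (9), there is an integer $i$ such that

$$\Lambda\hat x_2-\ell u_2=F(\hat x_2)-\sigma=[F(z)]_\beta+\Lambda(\hat x_2-z)=\beta i. \tag{11}$$

We have $|\xi_2|\le|\nu_1|+2P+\beta/(2\ell)\le3P$, and hence $|\nu_2|\le4\delta P$. It follows that

$$|x_3-\beta i|=|\Lambda\nu_1+\nu_2|\le10\delta P\le\beta/4. \tag{12}$$

*Iteration 2.* By (11),

$$|F(x_2)-\beta i|\le3\ell|\nu_1|+\beta/2\le15\delta P+\beta/2<\beta .$$

So $i\in\{n,n+1\}$, where $n=\lfloor F(x_2)/\beta\rfloor$. For $m\in\mathbb Z$ define $s(m)=m-2\lfloor m/(2\Lambda)\rfloor$. Then

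$$m-s(m)\text{ is even},\qquad|s(m+1)-s(m)|=1,\qquad0\le\gamma s(m)-\beta m<2\gamma .$$

Set

$$u_3=\gamma\max\{s(n),\,s(n+1)\}.$$

Thus $u_3=\gamma(s(i)+b)$ for some $b\in\{0,1\}$. With (12), this gives $|\xi_3|\le3.25\gamma$ and $|\nu_3|\le4\delta\gamma$.

*Iteration 3.* By (12), the sample $x_3$ determines $i$. Set

$$u_4=\frac\Lambda\ell\bigl(\Lambda x_3-\ell\gamma s(i)\bigr).$$

Using $\ell\gamma=\Lambda\beta$, we find

$$x_4=\Lambda\beta\,\bigl(i-s(i)-b\bigr)+\Lambda(x_3-\beta i)+\nu_3,\qquad \hat x_5=-tb+\Lambda\nu_3. \tag{13}$$

*Iteration 4.* Since $\Lambda\beta/4+4\delta\gamma<\Lambda\beta/2$, the integer nearest to $x_4/(\Lambda\beta)$ is $i-s(i)-b$. Its parity reveals $b$. Set

$$u_5=-tb .$$

By (13), $\xi_5=\Lambda\nu_3+\nu_4$.

It remains to bound the states and $\nu_4$. The estimates above and (9) give

$$\sum_{k=0}^3|x_{k+1}-x_k|\le\Lambda\,(w+4.5G+3P+3.25\gamma)\le4\Lambda P\le t/10 .$$

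As $|x_0|\le2t+w$, we get $|x_k|\le2.5t$ for $k\le4$. Then (13) yields $\ell|\xi_4|=|\hat x_5-x_4|\le4t$. Hence $|\xi_4|\le4\Lambda\gamma$ and $|\nu_4|\le5\delta\Lambda\gamma$. Finally $\gamma\le164\Lambda\delta^2w$ by (9), so

$$|\xi_5|\le9\delta\Lambda\gamma\le1476\,\Lambda^2\delta^3w=\frac{1476}{3375}\,w<\frac w2 .\qquad ∎$$

**Theorem 6.3.** *If $\delta\le\Lambda^{-2/3}/15$, Problem 4.2 is solved by a clocked controller that is eventually periodic with period five.*

*Proof.* Write $t(w)$ and $G(w)$ for the parameters at scale $w$. Choose $N\in\mathbb N$ with $3t(2^{-N}R)\le\varepsilon$, and put $\eta=\delta G(2^{-N}R)/2$. In iterations $5n,\dots,5n+4$, use the maps of Lemma 6.2 at scale $w_n=2^{-\min\{n,N\}}R$.

The hypotheses of the lemma hold for $n=0$. Its conclusion at scale $w_n$ implies its hypotheses at scale $w_{n+1}$, because $w_n/2\le w_{n+1}$ and $t(w_n)\in\{t(w_{n+1}),2t(w_{n+1})\}$. Hence $|x_k|\le3t(R)$ for all $k$, and $|x_k|\le\varepsilon$ for $k\ge5N$. ∎

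In the last construction, one stored bit removes the doubt about the held command altogether.

**Theorem 6.4.** *If $\delta\le1/100$, Problem 4.2 is solved by a three-state controller.*

*Proof.* Let $\delta=1/100$, $\eta=\delta\varepsilon/\ell$, $\kappa=1+1/(2\ell)$ and

$$\chi(u)=10\ell\,\operatorname{sign}(u)\ln(1+|u|/\varepsilon).$$

The controller states are *start*, *even* and *odd*, and the initial one is *start*.

At iteration $k$ the controller first reconstructs $u_k$. In state *start* it takes $u_k=0$. Otherwise it takes $\chi^{-1}(j)$, where $j$ is the integer of the stored parity nearest to $\chi(\kappa x_k)$. It then computes $\hat x_{k+1}$ and the integer $j'$ nearest to $\chi(\kappa\hat x_{k+1})$. It sends $u_{k+1}=\chi^{-1}(j')$ and stores the parity of $j'$.

We prove by induction that the reconstruction is correct and that

$$\ell|\xi_k|\le2(\varepsilon+|\hat x_{k+1}|). \tag{14}$$

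Both hold for $k=0$. If they hold for $k$, then $|\nu_k|\le3\delta(\varepsilon+|\hat x_{k+1}|)/\ell$. Since $\chi'(u)=10\ell/(\varepsilon+|u|)$,

$$|\chi(\kappa x_{k+1})-\chi(\kappa\hat x_{k+1})|\le\frac{10\ell\kappa|\nu_k|}{\varepsilon+|\hat x_{k+1}|-|\nu_k|}<\frac12 .$$

So $|\chi(\kappa x_{k+1})-j'|<1$, and the next reconstruction is correct.

Write $x=x_{k+1}$. The last inequality also gives

$$|u_{k+1}-\kappa x|\le\bigl(e^{1/(10\ell)}-1\bigr)(\varepsilon+\kappa|x|)\le\frac{\varepsilon+|x|}{8\ell}.$$

Hence $\ell\xi_{k+1}=-x/2+\omega$ and $\hat x_{k+2}=x/2+\omega$, with $|\omega|\le(\varepsilon+|x|)/8$. Thus $\ell|\xi_{k+1}|\le\frac58(\varepsilon+|x|)$ and $\varepsilon+|\hat x_{k+2}|\ge\frac38(\varepsilon+|x|)$, which proves (14) for $k+1$.

The same formulas give $|x_{k+2}|\le\frac34|x_{k+1}|+\varepsilon/4$ for all $k\ge0$. Both requirements of Problem 4.2 follow. ∎

## 7. Jitter Margins of Symbolic Controllers

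Combining the preceding results gives the main theorem.

**Theorem 7.1.** *Consider the NCS (1) with $aT\ge10$. Then*

$$\tfrac1{64}\,e^{-2aT}\le aJ_{\rm static}\le801\,e^{-2aT},$$

$$\tfrac18\,e^{-5aT/3}\le aJ_{\rm clocked}\le15\,e^{-5aT/3},$$

$$\tfrac1{51}\,e^{-aT}\le aJ_3\le aJ_{\rm causal}\le2\,e^{-aT}.$$

*Proof.* We have $\delta=e^{aT}(e^{aJ}-1)/2$ and $\Lambda=e^{aT}+\delta$. Thus $\delta\ge aJe^{aT}/2$ and $\ell\ge e^{aT}-1$. A controller solving Problem 4.2 confines the NCS, so the upper bounds follow from Theorem 5.5, Theorem 5.4 and Proposition 4.4.

If $aJ\le e^{-aT}$, then $\delta\le0.51\,aJe^{aT}$ and $\Lambda\le1.001\,e^{aT}$. The lower bounds then follow from Theorems 6.1, 6.3 and 6.4. ∎

In [1], samples and commands are quantized, and round-trip times are multiples of a sampling period $\tau$. Quantized controllers are already covered by our impossibility results, and restricted round-trip times are already covered by our constructions. The next two propositions treat the remaining directions.

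**Proposition 7.2.** *In Theorems 6.1, 6.3 and 6.4 the controller can be taken to read only $[x_k]_{\mu_x}$ and to send commands in $\mu_u\mathbb Z$, for all sufficiently small $\mu_x,\mu_u>0$. It is then described by finitely many finite tables.*

*Proof.* Take the controller constructed for $(2R,\varepsilon/2)$, with disturbance bound $\eta$. Feed it $y_k=[x_k]_{\mu_x}$, call its outputs $v_{k+1}$, put $v_0=0$, and apply $u_k=[v_k]_{\mu_u}$. If the true disturbances are bounded by $\eta/2$, then

$$|y_{k+1}-\Lambda y_k+\ell v_k|\le\delta|y_k-v_k|+\eta/2+\Lambda(\mu_x+\mu_u).$$

Suppose that $\mu_x\le\varepsilon$ and $\Lambda(\mu_x+\mu_u)\le\eta/2$. Then $(y_k,v_k)$ is a trajectory of the unquantized loop with $|y_0|\le2R$. The required bounds on $x_k$ follow, and only finitely many values of $y_k$ occur. ∎

**Proposition 7.3.** *Let $T,J\in\tau\mathbb N$ and $\eta\ge3aM\tau$, and restrict $\Delta_k$ in (1) to multiples of $\tau$. Under the hypothesis of Proposition 4.4, Theorem 5.4 or Theorem 5.5, there is no initial pair from which a controller of the corresponding class keeps all trajectories in $[-M,M]$.*

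*Proof.* Suppose that such a pair and controller exist. Taking $\Delta_k=T+J$ and $d_k=0$ shows that every reachable pair satisfies $(e^{a(T+J)}-1)|\xi_k|\le2M$. Hence $e^{a(T+J)}|\xi_k|\le3M$.

At such a pair, rounding a real $\Delta_k\in[T,T+J]$ to the nearest multiple of $\tau$ changes $x_{k+1}$ by at most $3aM\tau/2\le\eta/2$. By induction, every trajectory with real round-trip times and disturbance bound $\eta/2$ is a trajectory of the restricted system. The controller therefore confines the NCS, which is impossible. ∎

## 8. An Illustrative Example

Take $\Lambda=10^6$ and $\delta=10^{-3}$. By Theorem 5.4 no sequence of tables confines the NCS, whereas by Theorem 6.4 three states suffice for practical stabilization.

Take instead $\Lambda=10^{12}$ and $\delta=5\cdot10^{-10}$. By Theorem 5.5 no fixed table confines the NCS, whereas by Theorem 6.3 an eventually periodic sequence of tables practically stabilizes it. These values are extreme, and the constants have not been optimized.

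The gain in the second case can be read from the proof of Lemma 6.2. Up to constants, the bounds on the offsets during one cycle are:

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| bound on $\lvert\xi_k\rvert/w$ | $1$ | $\delta$ | $\Lambda\delta$ | $\Lambda\delta^2$ | $\Lambda^2\delta^2$ | $\Lambda^2\delta^3$ |

Act-and-wait control ends its cycle at $k=2$ and needs $\Lambda\delta$ to be small. The five-step cycle accepts a large transient and needs only $\Lambda^2\delta^3$ to be small. Theorem 5.4 shows that no longer cycle improves this exponent.

## 9. Conclusions

For a scalar unstable linear plant with long latency, we determined the jitter margins of static, clocked and causal controllers up to absolute constants. Their exponents are $2$, $5/3$ and $1$. In this sense, using a single lookup table costs as much as doubling the latency. An iteration counter removes one third of the excess exponent, and three controller states remove all of it.

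The impossibility proofs use a one-dimensional state, a positive disturbance level, and round-trip times that fill an interval or a sufficiently fine grid. The margins for higher-dimensional or nonlinear plants, for disturbance-free loops and for coarse delay grids are not determined here.
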